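\documentclass[12pt,reqno]{amsart}
\usepackage[left=2.9cm,top=2.9cm,right=2.9cm,bottom=2.9cm]{geometry}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gain}{\mathit{Gain}}
\newcommand{\GGain}{\mathit{GGain}}
\newcommand{\val}{\mathit{value}}

\begin{document}

\title[Tight safety bounds for competitive diffusion]{Tight safety bounds\\ for competitive diffusion on connected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the safe game of Competitive Diffusion, a player chooses a starting vertex at random so as to secure a large expected gain wherever her opponents start. We consider this game on connected graphs, with $b$ opponents and one starting vertex per player. If the graph has $n$ vertices and maximum degree at most $\Delta$, she can guarantee $(n-b)/(b(\Delta+1))$, by a strategy which can be found in time polynomial in $n$ and $b$. For all $\Delta\geq3$ and $b\geq1$, this is best possible up to an additive constant depending on $\Delta$ and $b$. With no bound on the degrees, she can guarantee a fraction $1/(b+1)$ of the follower value, the number of vertices that she could be sure to reach strictly first if she saw the opponents' moves. This fraction is also best possible. For fixed $b$, it is attained up to a factor $1-\eps$ with $O(\eps^{-2})$ vertices, whatever the graph. Against one opponent, a fair coin between two vertices guarantees $1/21$ of the follower value.
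\end{abstract}

\maketitle

\section{Introduction}

A company or organization that launches a message in a social network rarely has the network to itself. Its rivals launch their own messages at the same time, and it seldom knows where they will do so. It is then natural to ask how large an audience can be secured whatever the rivals do, and how the first user should be chosen to secure it.

{\sl Competitive Diffusion} \cite{Alon} is a simple model of this situation. Each player selects a vertex of a graph, and the players' colours spread from these vertices at equal speed. A vertex keeps the first colour that arrives, unless two colours arrive together, in which case it becomes neutral and passes nothing on. In the {\sl safe game}, Player 1 looks for a mixed strategy that maximizes her expected gain against the worst choices of her opponents. The gain she can guarantee is the {\sl safety value}. Ties make this problem difficult. An opponent who copies her move leaves her with nothing, so the symmetry of the game does not entitle her to an equal share.

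Janssen and Vautour \cite{JV} determined the two-player safety value of complete trees, estimated it for spiders, and gave a heuristic for other trees. They closed by suggesting that strategies concentrated on a few vertices near the centre should be useful beyond trees, while doubting that tight bounds could be obtained in that generality. We give bounds which hold for all connected graphs and any number $b$ of opponents, and which are tight in the worst case.

On a connected graph with $n$ vertices and maximum degree at most $\Delta$, the safety value is at least
\[
\frac{n-b}{b(\Delta+1)}.
\]
For every $\Delta\geq3$ and $b\geq1$, there are graphs of every large order on which this is exact up to an additive constant (Theorem~\ref{thm:degree}). The game matrix has $n^b$ columns, but a strategy meeting the bound is given by a linear program with $O(n^2)$ variables and constraints (Theorem~\ref{thm:lp}).

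For networks with vertices of high degree, we compare the safety value with the {\sl follower value} $\sigma_b$. This is the number of vertices that Player 1 could be sure to reach strictly first if she were allowed to move after her opponents. On every connected graph the safety value is at least $\sigma_b/(b+1)$, and equality can hold (Theorem~\ref{thm:main}).

We then show that few vertices are enough. For fixed $b$, a strategy on $O(\eps^{-2})$ vertices guarantees $(1-\eps)\sigma_b/(b+1)$, however small $\sigma_b$ is compared with $n$ (Theorem~\ref{thm:few}). Exceeding the fraction $1/(b+1)$ by a constant factor can require $\Omega(\log n)$ vertices, even when the safety value is close to $\sigma_b$ (Theorem~\ref{thm:log}). Against one opponent, two vertices already guarantee $\sigma_1/21$ (Theorem~\ref{thm:two}). However, the vertices cannot always be chosen near a centre, under any definition of centre (Proposition~\ref{prop:centre}).

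\subsection{Related Work}

Most work on competitive diffusion concerns pure Nash equilibria; see \cite{Alon,Small,Bulteau}. The safe game was introduced in \cite{Boudreau}, with results on paths. The closest work to ours is \cite{JV}, where the safety value of a complete $m$-ary tree is shown to be asymptotic to $n(m-1)/(m^2-m+1)$. We know of no earlier tight bound for general graphs.

Sequential versions of the problem are studied in location theory. Our follower values are the values of Hakimi's centroid problems \cite{Hakimi}. For the Voronoi game, Gerbner et al.\ \cite{Gerbner} observed that the second player wins at least $(n-1)/\Delta$ vertices by choosing a suitable neighbour of the first player's vertex. We use this observation in Section~\ref{sec:degree}. They also constructed graphs on which the second player wins almost everything, and Proposition~\ref{prop:centre} is a variant of that phenomenon.

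Several of our tools come from voting theory, where each vertex may be seen as a voter who ranks starting points by distance. We use the maximal lotteries of Kreweras \cite{Kreweras} and Fishburn \cite{Fishburn}. Bounding a value by imitating the opposing strategy is the method behind the stable lotteries of Cheng et al.\ \cite{Cheng}. These results limit the number of voters who prefer the rival, so tied voters do no harm. In competitive diffusion all tied vertices may be lost, and the constants above come from accounting for this loss.

Charikar, Ramakrishnan and Wang \cite{CRW} showed by sampling that maximal lotteries can be approximated on $O(\eps^{-2})$ candidates, with an additive error $\eps n$. Such an error can exceed the entire safety value. Lemma~\ref{lem:sample} refines the sampling approach so that the final loss is proportional to the follower value. For Theorem~\ref{thm:two} we use the small undominated committees of \cite{Six,Five}.

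\section{Preliminaries}

\subsection{Competitive Diffusion Model}

Throughout, $G$ is a connected graph with vertex set $V$, order $n\geq2$ and distance function $d$. Player 1 (she) has $b\geq1$ opponents, and all players have different colours. Each player colours one starting vertex. A vertex chosen by more than one player becomes grey, and the remaining vertices are white. The diffusion then proceeds in waves $1,2,\dots$. In each wave, a white vertex whose neighbours carry exactly one player's colour takes that colour, and a white vertex whose neighbours carry the colours of several players becomes grey. Grey does not spread. The gain of a player is the final number of vertices of his or her colour.

\subsection{Safe Game and Notations}

The moves of the opponents form a list $T\in V^b$. Lists may have repeated entries, and $(S,T)$ denotes concatenation. Let $\Gain(G,u,T)$ be the gain of Player 1 when she starts at $u$. A {\sl safe strategy} is a probability distribution $X$ on $V$, and its {\sl support} is the set of vertices of positive probability. The {\sl guaranteed gain} of $X$ and the {\sl safety value} are
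\[
\GGain_b(G,X)=\min_{T\in V^b}\E_{u\sim X}\Gain(G,u,T),\qquad
\val_b(G)=\max_X\GGain_b(G,X).
\]
For $b=1$ these are the notions of \cite{JV}. An {\sl opposing strategy} is a distribution on $V^b$. If no vertex has expected gain above $c$ against some opposing strategy, then $\val_b(G)\leq c$.

\subsection{Distances and Follower Values}

Let $d(z,T)$ be the least distance from $z$ to an entry of $T$. For lists $S$ and $T$, put
\[
D(S,T)=|\{z\in V: d(z,S)<d(z,T)\}|.
\]
We identify a vertex with a list of length one.

\begin{lemma}\label{lem:closer}
Suppose that a player starts at $u$ and the other players start at the entries of $T$. If $d(z,u)<d(z,T)$, then $z$ receives that player's colour in wave $d(z,u)$. In particular, $\Gain(G,u,T)\geq D(u,T)$.
\end{lemma}

\begin{proof}
Let $u=z_0,z_1,\dots,z_t=z$ be a shortest path. Then $d(z_i,T)\geq d(z,T)-(t-i)>i$ for all $i$. Thus $z_0$ receives the player's colour at the start. A colour advances by at most one edge per wave, so when wave $i$ begins, $z_i$ is white and has no neighbour of a rival colour. By induction $z_{i-1}$ has the player's colour, and $z_i$ takes it.
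\end{proof}

\begin{lemma}\label{lem:triangle}
For all lists $R$, $S$ and $T$,
\[
D(S,T)\leq\sum_{u\in S}D(u,T)\qquad\text{and}\qquad D(R,S)\leq D(R,T)+D(T,S).
\]
\end{lemma}

\begin{proof}
The first inequality is a union bound. For the second, $d(z,R)<d(z,S)$ implies that $d(z,R)<d(z,T)$ or $d(z,T)<d(z,S)$.
\end{proof}

\begin{definition}
For integers $a,b\geq1$, the {\sl follower values} of $G$ are
\[
\sigma_{a,b}=\min_{S\in V^b}\ \max_{R\in V^a}D(R,S),\qquad \sigma_b=\sigma_{1,b}.
\]
\end{definition}

The parameter $a$ is only a tool, since Player 1 always starts at a single vertex. In the two-player game on a tree we have $\Gain(G,u,v)=D(u,v)$, and $\sigma_1$ is the weight of the centroid as defined in \cite{JV}.

\subsection{Maximal Lotteries}

For $S,T\in V^b$, the {\sl margin} of $S$ over $T$ is $M(S,T)=D(S,T)-D(T,S)$. The matrix $M$ is skew-symmetric, so the corresponding zero-sum game has value zero. Hence there is a distribution $\mu$ on $V^b$, called a {\sl maximal lottery}, such that
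\begin{equation}\label{eq:ml}
\E_{S\sim\mu}M(S,T)\geq0\qquad\text{for all }T\in V^b.
\end{equation}
A maximal lottery need not be safe. On a spider with equal legs and $b=1$, it always chooses the body, and so it guarantees nothing.

\section{Connected Graphs}

We make a maximal lottery safe by mixing it with a best reply to its own outcome. If the opponents stay close to the lottery, the reply beats them. If they move away, the lottery collects what the reply loses.

\begin{definition}\label{def:strategy}
Fix $a,b\geq1$. For each $S\in V^b$ choose $R(S)\in V^a$ with $D(R(S),S)\geq\sigma_{a,b}$. In the {\sl strategy $X_{a,b}$}, Player 1 draws $S$ from a maximal lottery, and starts at one of the $a+b$ entries of $(S,R(S))$, chosen uniformly.
\end{definition}

\begin{theorem}\label{thm:main}
For every connected graph $G$ and all $a,b\geq1$,
\[
\GGain_b(G,X_{a,b})\geq\frac{\sigma_{a,b}}{a+b}.
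\]
In particular, $\val_b(G)\geq\sigma_b/(b+1)$. For every $b$, there are arbitrarily large trees for which this last bound is an equality.
\end{theorem}

\begin{proof}
Let $S,T\in V^b$. By Lemma~\ref{lem:triangle}, $D(R(S),T)\geq\sigma_{a,b}-D(T,S)$, and hence
\begin{equation}\label{eq:key}
\sum_{u\in(S,R(S))}D(u,T)\geq D(S,T)+D(R(S),T)\geq\sigma_{a,b}+M(S,T).
\end{equation}
Taking the expectation over $S\sim\mu$ and using (\ref{eq:ml}) and Lemma~\ref{lem:closer} gives the bound.

For equality, take $b+1$ stars with $s\geq b+1$ vertices each, and join their centres in a path. Every $T\in V^b$ misses some star, whose centre $u$ satisfies $D(u,T)\geq s$. Thus $\sigma_b\geq s$. Let the opponents occupy all centres except a uniformly random one. Starting at a centre, Player 1 gains $s$ with probability $1/(b+1)$ and nothing otherwise. Starting elsewhere, she gains $1$. So the safety value is at most $s/(b+1)$.
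\end{proof}

The follower value counts only vertices that Player 1 reaches strictly first. On graphs with cycles she may also win a tied vertex, when a grey vertex blocks her rival. Theorem~\ref{thm:main} fails, for any constant, if such gains are included in the follower value.

\begin{proposition}\label{prop:blocking}
For every $\eps>0$ there is a connected graph $G$ with $\val_1(G)\leq\eps n$ and $\min_v\max_u\Gain(G,u,v)\geq(\frac12-\eps)n$.
\end{proposition}

\begin{proof}
Fix an even $N\geq4$ and take vertices $c_i$, $i\in\mathbb{Z}_N$. A {\sl target} consists of a hub adjacent to $L$ leaves and to $N$ further vertices $g_i$, $i\in\mathbb{Z}_N$. Take $L$ targets called even and $L$ targets called odd. Join $c_i$ to $g_i$ in every target, and also to $g_{i-1}$ in the targets with the parity of $i$. Then $n=2L^2+O(L)$ as $L\to\infty$.

If Player 2 starts at $c_i$, let Player 1 reply with $c_{i+1}$. In each target with the parity of $i+1$, the vertex $g_i$ turns grey and she takes the hub through $g_{i+1}$. If Player 2 starts in a target, then $c_0$ is strictly closer to all other hubs. In both cases she gains at least $L^2$.

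Now let Player 2 choose $c_i$ uniformly. If Player 1 starts in a target, he takes all other hubs. If she starts at $c_j$ with $j\notin\{i,i+1\}$, he colours every copy of $g_i$ in the first wave, and she takes no hub. If $j=i$, she gains nothing. Her expected gain is therefore at most $n/N+O(L)$. Choose $N$ and then $L$ large.
\end{proof}

\section{Graphs of Bounded Degree}\label{sec:degree}

We now determine the least possible safety value for a given maximum degree. For $\Delta\geq4$, the extremal graphs are built from two trees joined along their leaves.

\begin{definition}\label{def:extremal}
Let $\Delta\geq4$. Let $U$ be the rooted tree with all leaves at depth $5$ in which the root has $\Delta$ children and every other internal vertex has $\Delta-1$ children. A {\sl unit} contains two copies $U^1,U^2$ of $U$, with {\sl roots} $r^1,r^2$. Write $w^s$ for the copy of $w$ in $U^s$. For every leaf $\ell$ of $U$, add three vertices called {\sl junctions}, of types $(1,1)$, $(1,2)$ and $(2,1)$. The junction of type $(o_1,o_2)$ is joined to $\ell^1$ and $\ell^2$ by new paths of lengths $o_1$ and $o_2$. To each junction attach a pendant path, its {\sl tail}. The tail has $(\Delta-3)L$ vertices for type $(1,1)$, and $2L$ vertices for the other types.

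For $\Delta=3$, a unit has two adjacent roots. Each root is adjacent to two junctions of its own, and each junction has a tail of $L$ vertices.

The graph $H(\Delta,b,L)$ is a chain of $b$ units. Consecutive units are linked by a path of length $15$ between two junctions, and no junction is used for two links.
\end{definition}

\begin{theorem}\label{thm:degree}
If $G$ is a connected graph with $n$ vertices and maximum degree at most $\Delta$, then for every $b\geq1$,
\[
\val_b(G)\geq\frac{n-b}{b(\Delta+1)}.
\]
For fixed $\Delta\geq3$ and $b\geq1$, the minimum of $\val_b(G)$ over all such graphs is $\frac{n}{b(\Delta+1)}+O(1)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Given $S\in V^b$, let $R\in V^{b\Delta}$ contain all neighbours of its entries. Every vertex outside $S$ is strictly closer to $R$ than to $S$. Thus $\sigma_{b\Delta,b}\geq n-b$, and the lower bound is Theorem~\ref{thm:main} with $a=b\Delta$.

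The graph $H(\Delta,b,L)$ is connected and has maximum degree $\Delta$. Let the $i$th opponent start at a uniformly random root of the $i$th unit. We show in the Appendix that every starting vertex then gives Player 1 an expected gain of at most $n/(b(\Delta+1))+O(1)$. All large orders $n$ are obtained by adding $O(1)$ vertices to one tail, which does not affect this estimate.
\end{proof}

In any Nash equilibrium, some player has expected gain at most $n/(b+1)$. So on large connected graphs of bounded degree, playing safely costs only a constant factor compared with that player's equilibrium gain.

\section{Safe Strategies on Few Vertices}

\subsection{Supports of Bounded Size}

The support of $X_{a,b}$ may be large. To reduce it, we replace the maximal lottery by a sample. The sampling errors must be summed over all $n$ vertices, while the follower value may be far smaller than $n$. We overcome this by comparing every list with a fixed list $C$. On average, a list drawn from the lottery differs from $C$ in its distance to only a few vertices. Opponents who differ from $C$ at many vertices can be punished by playing $C$ with a small probability.

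\begin{lemma}\label{lem:sample}
Let $C\in V^b$ satisfy $D(T,C)\leq B$ for all $T\in V^b$. Let $\eta>0$ and let $k\geq128/\eta^2$ be an integer. Then there are $S_1,\dots,S_k\in V^b$ such that
\[
\frac1k\sum_{i=1}^kM(S_i,T)+\eta D(C,T)\geq-2\eta B\qquad\text{for all }T\in V^b.
\]
\end{lemma}

\begin{proof}
Draw $S,S_1,\dots,S_k$ independently from a maximal lottery. Let $p_z$ be the probability that $d(z,S)\neq d(z,C)$. By (\ref{eq:ml}), $\E D(C,S)\leq\E D(S,C)\leq B$, so
\begin{equation}\label{eq:pz}
\sum_zp_z\leq2B.
\end{equation}
For $z\in V$ and an integer $t$, put
\[
f_z(t)=\frac1k\sum_{i=1}^k\mathbf{1}[d(z,S_i)\leq t]-\Pr[d(z,S)\leq t],\qquad\delta_z=\max_t|f_z(t)|.
\]
We claim that
\begin{equation}\label{eq:delta}
\E\delta_z^2\leq16p_z/k.
\end{equation}
Write $c=d(z,C)$, and let $s_1,\dots,s_k$ be independent uniform signs. The standard symmetrization inequality gives
\[
\E\max_{t<c}f_z(t)^2\leq\frac4{k^2}\,\E\max_{t<c}\Big(\sum_is_i\mathbf{1}[d(z,S_i)\leq t]\Big)^2.
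\]
Condition on the lists $S_i$, and order the $N$ indices with $d(z,S_i)<c$ by this distance. The inner sums are then partial sums of a simple random walk with $N$ steps. By Doob's $L^2$ inequality, the expectation of their largest square is at most $4N$. Since $\E N=k\Pr[d(z,S)<c]$, the left side is at most $16\Pr[d(z,S)<c]/k$. For $t\geq c$, the same argument with the complementary indicators $\mathbf{1}[d(z,S_i)>t]$ gives the bound $16\Pr[d(z,S)>c]/k$. Adding the two bounds proves (\ref{eq:delta}).

Let $e_z(t)=f_z(t-1)+f_z(t)$. We have $M(S,T)=\sum_z\operatorname{sgn}(d(z,T)-d(z,S))$, and $\operatorname{sgn}(t-r)=\mathbf{1}[r\leq t-1]+\mathbf{1}[r\leq t]-1$ for integers $r,t$. Therefore, for every $T$,
\[
\frac1k\sum_iM(S_i,T)=\E M(S,T)+\sum_ze_z(d(z,T))\geq\sum_ze_z(d(z,T)).
\]
Compare the last sum with $A=\sum_ze_z(d(z,C))$. The two sums differ in at most $D(T,C)+D(C,T)\leq B+D(C,T)$ terms. The terms for $z$ differ by at most $4\delta_z\leq\eta+4\delta_z^2/\eta$. Hence, for all $T$ simultaneously,
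\[
\frac1k\sum_iM(S_i,T)+\eta D(C,T)\geq\Big(A-\frac4\eta\sum_z\delta_z^2\Big)-\eta B.
\]
The expression in parentheses does not depend on $T$. Since $\E A=0$, its expectation is at least $-128B/(\eta k)\geq-\eta B$ by (\ref{eq:pz}) and (\ref{eq:delta}). Any sample for which it is at least its expectation has the required property.
\end{proof}

\begin{theorem}\label{thm:few}
Let $a,b\geq1$, $h=\lceil b/a\rceil$ and $0<\eps<1$. Every connected graph $G$ has a safe strategy $X$ with
\[
\GGain_b(G,X)\geq(1-\eps)\frac{\sigma_{a,b}}{a+b}
\]
whose support has $O((a+b)h^2/\eps^2)$ vertices, where the implied constant is absolute. In particular, $O(b^3/\eps^2)$ vertices suffice to guarantee $(1-\eps)\sigma_b/(b+1)$.
\end{theorem}

\begin{proof}
Write $\sigma=\sigma_{a,b}$, and let $C$ attain the minimum in its definition. The entries of any $T\in V^b$ can be covered by $h$ lists of length $a$, so $D(T,C)\leq h\sigma$. Apply Lemma~\ref{lem:sample} with $B=h\sigma$, $\eta=\eps/(3h)$ and $k=\lceil128/\eta^2\rceil$.

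Give weight $1/k$ to every entry of each list $(S_i,R(S_i))$, and weight $\eta$ to every entry of $C$. At most $(a+b)(k+1)$ vertices are used, and the total weight is at most $(a+b)(1+\eps/3)$. For any $T$, inequality (\ref{eq:key}) shows that the weighted sum of the numbers $D(u,T)$ is at least
\[
\sigma+\frac1k\sum_iM(S_i,T)+\eta D(C,T)\geq\Big(1-\frac{2\eps}3\Big)\sigma.
\]
Normalize the weights to obtain $X$. The result follows from Lemma~\ref{lem:closer} and the inequality $(1-2\eps/3)/(1+\eps/3)\geq1-\eps$.
\end{proof}

One might hope that supports of bounded size do better whenever the safety value itself is larger. The next theorem shows that they need not.

\begin{theorem}\label{thm:log}
Let $b\geq1$ and $0<\eps<1$. There is a constant $c$ such that, for every $k>b$, some connected graph $G$ with at most $c^k$ vertices has the following properties: $\val_b(G)\geq(1-\eps)\sigma_b$, and every strategy supported on at most $k$ vertices has guaranteed gain at most $(1+\eps)\sigma_b/(b+1)$.
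\end{theorem}

\begin{proof}
Let $s\geq3$ and $m=sk$. Below, $i$ ranges over $\{1,\dots,b\}$ and $K$ ranges over the $k$-subsets of $\{1,\dots,m\}$. The vertices $u_1,\dots,u_m$ and $t_{i,K}$ form a clique. The other vertices form an independent set, divided into {\sl blocks} $W$ and $Z_{i,K}$ of $s$ vertices each. Join $u_l$ to all of $W$, and to all of $Z_{i,K}$ whenever $l\notin K$. Join $t_{i,K}$ to all of $Z_{i,K'}$ for every $K'\neq K$.

Call a block {\sl open} if no opponent starts in it or adjacent to it. At least $b+1$ blocks are always open. Indeed, if for each $i$ some vertex $t_{i,K_i}$ is occupied, then this accounts for all opponents, and $W$ and the blocks $Z_{i,K_i}$ are open. Otherwise, fix $i$ such that no $t_{i,K}$ is occupied. At least $\binom{m-b}{k-b}\geq m-b$ sets $K$ contain the indices of all occupied vertices $u_l$. At most $b$ of the corresponding blocks $Z_{i,K}$ contain an opponent, so at least $m-2b\geq b+1$ are open.

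Let Player 1 choose $u_l$ uniformly. A vertex of an open block is adjacent to $u_l$ with probability at least $1-1/s$. Thus $\E D(u_l,T)\geq(b+1)(s-1)$ for all $T$, and both $\val_b(G)$ and $\sigma_b$ are at least $(b+1)(s-1)$.

Now let the opponents start at $t_{1,K},\dots,t_{b,K}$ for some $K$. The open blocks are $W$ and $Z_{1,K},\dots,Z_{b,K}$. Every clique vertex is occupied by an opponent or adjacent to one. So Player 1 can colour only her starting vertex and its neighbours in open blocks. This gives $\sigma_b\leq(b+1)s+1$. Given a support of size at most $k$, choose $K$ to contain every $l$ for which $u_l$ is in the support. Each vertex of the support is then adjacent to at most one open block, and gains at most $s+1$.

Both properties follow when $s$ is large in terms of $\eps$. The bound on the order follows from $\binom mk\leq(es)^k$.
\end{proof}

\subsection{The Smallest Possible Support}

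A strategy on $b$ or fewer vertices guarantees nothing, since the opponents can occupy its whole support. We show that one more vertex already secures a fraction of $\sigma_b$ that depends only on $b$. We need the following results.

\begin{theorem}[from {\cite[Theorem 2]{Six}} and {\cite[Theorem 1]{Five}}]\label{thm:committee}
Suppose that finitely many voters each have a linear order on a finite set of candidates. Let $k\geq1$, and let $\alpha=10/k$ or $\alpha=\beta+(1-\beta)^k$ for some $\beta\in[0,1]$. Then there is a nonempty set of at most $k$ candidates such that no candidate is preferred to all its members by more than a fraction $\alpha$ of the voters.
\end{theorem}

\begin{theorem}\label{thm:two}
In every connected graph there are $b+1$ vertices, not necessarily distinct, such that a uniform choice among them guarantees at least $\sigma_b/(42b(b+1))$ against $b$ opponents. For $b=1$, there are two vertices for which the uniform choice guarantees at least $\sigma_1/21$.
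\end{theorem}

\begin{proof}
Let
\[
\gamma=\max_{S\in V^{b+1}}\ \min_{T\in V^b}D(S,T).
\]
By Lemmas~\ref{lem:closer} and \ref{lem:triangle}, a uniformly random entry of a maximizing list guarantees $\gamma/(b+1)$. It remains to bound $\gamma$ from below.

First, for every $k\geq0$ and $S\in V^{b+k}$ there is $T\in V^b$ with
\begin{equation}\label{eq:merge}
D(S,T)\leq k\gamma.
\end{equation}
For $k=0$ take $T=S$. Otherwise write $S=(S',u)$, choose $T'$ for $S'$ by induction, and choose $T$ with $D((T',u),T)\leq\gamma$. Then
\[
D(S,T)\leq D((S',u),(T',u))+\gamma\leq D(S',T')+\gamma\leq k\gamma.
\]

Next, let $C$ attain the minimum in the definition of $\sigma_b$, and let $Q\in V^b$ maximize $D(Q,C)$. Let $W$ be the set of vertices strictly closer to $Q$ than to $C$, so that $|W|\leq b\sigma_b$. For any vertex $u$ there is $T\in V^b$ with $D((Q,u),T)\leq\gamma$, and hence
\[
D((Q,u),C)\leq\gamma+D(T,C)\leq\gamma+|W|.
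\]
Thus at most $\gamma$ vertices outside $W$ are strictly closer to $u$ than to $C$.

Apply Theorem~\ref{thm:committee} with voters $W$ and candidates $V$, ranked by distance with ties broken arbitrarily. Write the resulting set as a list $S_0\in V^k$ and put $S=(C,S_0)$. Counting inside and outside $W$, we get $D(u,S)\leq\alpha b\sigma_b+\gamma$ for every $u$. Choose $T$ as in (\ref{eq:merge}), and then $u$ with $D(u,T)\geq\sigma_b$. By Lemma~\ref{lem:triangle},
\[
\sigma_b\leq D(u,S)+D(S,T)\leq\alpha b\sigma_b+(k+1)\gamma.
\]
Taking $k=20b$ and $\alpha=10/k$ gives $\gamma\geq\sigma_b/(42b)$. For $b=1$, take $k=3$ and $\beta=0.42$. Then $\alpha<0.616$, so $\gamma/2\geq0.048\,\sigma_1\geq\sigma_1/21$.
\end{proof}

\subsection{Distance from the Centre}

The strategies of \cite{JV} are concentrated around the centroid. On general graphs, there may be no vertex around which a good strategy can be concentrated. The example is a Condorcet cycle realized by distances.

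\begin{proposition}\label{prop:centre}
For every $0<\eps<1$ there are connected graphs $G$ of arbitrarily large diameter such that $\sigma_1\geq(1-\eps)n$, while every strategy supported in a ball of radius less than $\eps\operatorname{diam}(G)/32$ guarantees at most $\eps n$ against one opponent.
\end{proposition}

\begin{proof}
Let $m=\lceil3/\eps\rceil$, let $r$ be a positive integer, and let $[x]\in\{0,\dots,m-1\}$ denote the residue of $x$ modulo $m$. Take vertices $c_i$ and $z_j$ for $i,j\in\mathbb{Z}_m$, and join $c_i$ to $z_j$ by a new path of length $r(m+[i-j])$. Attach $L$ leaves to each $z_j$, where $L$ is so large that $(m-2)L\geq(1-\eps)n$. The diameter lies between $rm$ and $8rm\leq32r/\eps$, so the balls in question have radius less than $r$.

Any vertex $p$ lies on the path from some $c_i$ to some $z_j$, or is a leaf at some $z_j$, in which case we choose $i$ arbitrarily. Let $l\notin\{i,j\}$. A path from $p$ to $z_l$ either contains the path from $c_i$ to $z_l$, or meets another vertex $z_{j'}$ and has length at least $2rm$. Thus
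\[
d(p,z_l)\geq r(m+[i-l])\geq d(c_{i-1},z_l)+r.
\]
It follows that $D(c_{i-1},u)\geq(m-2)L$ whenever $d(u,p)<r$. The case $u=p$ gives the bound on $\sigma_1$. By Lemma~\ref{lem:closer}, an opponent at $c_{i-1}$ leaves at most $\eps n$ vertices to Player 1 whenever she starts in the ball around $p$.
\end{proof}

\section{An Algorithm to Find Safe Strategies against Many Opponents}

Definition~\ref{def:strategy} uses a maximal lottery on $n^b$ lists, which is impractical when $b$ is large. We show that the bound of Theorem~\ref{thm:degree} can be reached without it. The idea is to let the opponents play fractionally and to dualize, as is usual for facility location problems. For a distribution $X=(x_u)_{u\in V}$, put
\[
q_z(X,v)=\sum_{u:\ d(z,u)<d(z,v)}x_u.
\]

\begin{algorithm}\label{alg:lp} Safe Strategy by Linear Programming.
\begin{itemize}
\item[] \textsc{Input:} A connected graph $G$ and the number $b$ of opponents.
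\item[] \textsc{Step 1:} Introduce as variables a distribution $X$ on $V$, a real number $\theta$, and numbers $\lambda_z\in[0,1]$ and $\xi_{zv}\geq0$ for $z,v\in V$.
\item[] \textsc{Step 2:} Maximize $\sum_z\lambda_z-b\theta$ subject to
\[
\xi_{zv}\geq\lambda_z-q_z(X,v)\quad(z,v\in V),\qquad\sum_z\xi_{zv}\leq\theta\quad(v\in V).
\]
\item[] \textsc{Output:} The safe strategy $X$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:lp}
Algorithm~\ref{alg:lp} runs in time polynomial in $n$ and $b$. If $G$ is connected and has maximum degree at most $\Delta$, then its output satisfies
\[
\GGain_b(G,X)\geq\frac{n-b}{b(\Delta+1)}.
\]
\end{theorem}

\begin{proof}
The linear program has $O(n^2)$ variables and constraints, so it can be solved in polynomial time. For any feasible solution and any $T=(v_1,\dots,v_b)$,
\[
\E_{u\sim X}D(u,T)=\sum_z\min_iq_z(X,v_i)\geq\sum_z\Big(\lambda_z-\sum_i\xi_{zv_i}\Big)\geq\sum_z\lambda_z-b\theta.
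\]
By Lemma~\ref{lem:closer}, it is enough to bound the optimum. Eliminating $\xi$ and $\theta$, the optimum equals
\[
\max_{X,\lambda}\ \min_Y\ \sum_z\Phi_z,\qquad\Phi_z=\lambda_z-b\sum_vy_v\max\{0,\lambda_z-q_z(X,v)\},
\]
where $Y=(y_v)$ ranges over the distributions on $V$. The sum is continuous, concave in $(X,\lambda)$ and linear in $Y$. By the minimax theorem, we may therefore choose $X$ and $\lambda$ after $Y$.

Fix $Y$ and put $\kappa=1/(\Delta+1)$. Obtain $X$ by drawing a vertex from $Y$, moving to each of its neighbours with probability $\kappa$, and otherwise staying in place. The probability of staying is at least $\kappa$.

Fix $z$. Let $P_r$ be the $Y$-probability of being within distance $r$ of $z$, with $P_{-1}=0$. Let $Q_r$ be the $X$-probability of being at distance less than $r$ from $z$, so that $q_z(X,v)=Q_{d(z,v)}$. The moved vertex is at distance less than $r$ if it started at distance less than $r$ and stayed. This also holds if it started at a distance between $1$ and $r$ and moved towards $z$. These events are disjoint, so
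\[
Q_r\geq\kappa P_{r-1}+\kappa(P_r-P_0)\geq\kappa(\overline{P}_{r-1}+\overline{P}_r-\overline{P}_0)\qquad(r\geq0),
\]
where $\overline{P}_r=\min\{P_r,1/b\}$.

Let $\rho$ be the least index with $P_\rho\geq1/b$, and set $\lambda_z=Q_\rho$. Then
\begin{align*}
\Phi_z&=Q_\rho-b\sum_{0\leq r<\rho}(P_r-P_{r-1})(Q_\rho-Q_r)
=b\sum_{r\geq0}(\overline{P}_r-\overline{P}_{r-1})Q_r\\
&\geq b\kappa\sum_{r\geq0}(\overline{P}_r-\overline{P}_{r-1})(\overline{P}_r+\overline{P}_{r-1}-\overline{P}_0)
=b\kappa\Big(\frac1{b^2}-\frac{\overline{P}_0}{b}\Big)\geq\kappa\Big(\frac1b-y_z\Big).
\end{align*}
Summing over $z$ gives $\kappa(n/b-1)$, as required.
\end{proof}

\section{Conclusion and Future Work}

For connected graphs and any number of opponents, we have found the worst-case safety value in terms of the follower value and, up to an additive constant, in terms of the maximum degree $\Delta\geq3$. Both guarantees can be approached with a number of vertices that does not grow with the graph. In this sense the suggestion of \cite{JV} that few vertices suffice is correct, although the vertices may have to be far apart.

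Several questions remain. The best constant for two vertices in Theorem~\ref{thm:two} lies between $1/21$ and $1/2$, and we have not determined it. We do not know whether the guarantee $\sigma_b/(b+1)$ can be achieved in polynomial time when $b$ is part of the input. It would also be interesting to find the extremal value when Player 1 has several starting vertices. She can then use one of them to turn an opponent's starting vertex grey, so the analysis of our extremal graphs no longer applies.

\begin{thebibliography}{99}

\bibitem{Alon}
N.~Alon, M.~Feldman, A.~D. Procaccia, and M.~Tennenholtz.
\newblock A note on competitive diffusion through social networks.
\newblock {\em Information Processing Letters}, 110(6):221--225, 2010.

\bibitem{Boudreau}
D.~Boudreau, J.~Janssen, R.~Nowakowski, and E.~Roshanbin.
\newblock Safe strategies for competitive diffusion in social networks.
\newblock Manuscript, as cited in \cite{JV}.

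\bibitem{Bulteau}
L.~Bulteau, V.~Froese, and N.~Talmon.
\newblock Multi-player diffusion games on graph classes.
\newblock arXiv:1412.2544, 2014.

\bibitem{Six}
M.~Charikar, A.~Lassota, P.~Ramakrishnan, A.~Vetta, and K.~Wang.
\newblock Six candidates suffice to win a voter majority.
\newblock In {\em Proceedings of STOC 2025}, pages 1590--1601. Theorem numbers refer to arXiv:2411.03390.

\bibitem{CRW}
M.~Charikar, P.~Ramakrishnan, and K.~Wang.
\newblock Approximately dominating sets in elections.
\newblock arXiv:2504.20372, 2025.

\bibitem{Cheng}
Y.~Cheng, Z.~Jiang, K.~Munagala, and K.~Wang.
\newblock Group fairness in committee selection.
\newblock {\em ACM Transactions on Economics and Computation}, 8(4):23:1--23:18, 2020.

\bibitem{Fishburn}
P.~C. Fishburn.
\newblock Probabilistic social choice based on simple voting comparisons.
\newblock {\em Review of Economic Studies}, 51(4):683--692, 1984.

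\bibitem{Gerbner}
D.~Gerbner, V.~M\'esz\'aros, D.~P\'alv\"olgyi, A.~Pokrovskiy, and G.~Rote.
\newblock Advantage in the discrete Voronoi game.
\newblock {\em Journal of Graph Algorithms and Applications}, 18(3), 2014. arXiv:1303.0523.

\bibitem{Hakimi}
S.~L. Hakimi.
\newblock On locating new facilities in a competitive environment.
\newblock {\em European Journal of Operational Research}, 12(1):29--35, 1983.

\bibitem{JV}
J.~Janssen and C.~Vautour.
\newblock Finding safe strategies for competitive diffusion on trees.
\newblock arXiv:1404.5356, 2014.

\bibitem{Kreweras}
G.~Kreweras.
\newblock Aggregation of preference orderings.
\newblock In {\em Mathematics and Social Sciences I}, pages 73--79, 1965.

\bibitem{Small}
L.~Small and O.~Mason.
\newblock Nash equilibria for competitive information diffusion on trees.
\newblock {\em Information Processing Letters}, 113(7):217--219, 2013.

\bibitem{Five}
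H.~Song, T.~Nguyen, and Y.-S. Lin.
\newblock A few good choices.
\newblock In {\em Proceedings of SODA 2026}, pages 4861--4874. Theorem numbers refer to arXiv:2506.22133.

\end{thebibliography}

\section*{Appendix: Proof of the Upper Bound in Theorem \ref{thm:degree}}

Consider $H(\Delta,b,L)$ with $\Delta$ and $b$ fixed, and with one opponent at a uniformly random root of each unit. Only $O(1)$ vertices lie outside the tails. It is therefore enough to show that Player 1 colours tail vertices in at most one unit, and that her expected {\sl share} of the tail vertices of that unit is at most $1/(\Delta+1)$.

Let $u$ be her starting vertex, and call the unit nearest to $u$ her unit. A junction is within distance $7$ of both roots of its own unit, and at distance more than $15$ from all other roots. A junction outside her unit is at distance at least $8$ from $u$, so by Lemma~\ref{lem:closer} it is taken by an opponent. She can enter a tail not containing $u$ only by colouring its junction. Thus she gains tail vertices only in her own unit. There, again by Lemma~\ref{lem:closer}, she can colour a junction only if she is at least as close to it as the opponent of that unit.

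\medskip
\noindent{\sl The case $\Delta=3$.} Here the graph is a tree. If $u$ is a root, she gains either nothing or two of the four tails, each with probability $1/2$. Otherwise she colours neither root of her unit, since one is occupied and the other is adjacent to it. She then reaches at most one tail. In both cases her expected share is at most $1/4$.

\medskip
\noindent{\sl The case $\Delta\geq4$.} Put
\[
q_1=\frac1\Delta,\qquad q_2=\frac1{\Delta(\Delta-1)},\qquad\tau=\frac2{\Delta+1}.
\]
For $j=1,2$, a vertex of $U$ at depth $j$ lies above a fraction $q_j$ of the leaves. At each leaf, the types $(1,2)$ and $(2,1)$ each carry a fraction $\tau$ of the tail vertices. Note that $q_2\leq1/(\Delta+1)$.

Project her unit onto $U$ by sending $w^1$ and $w^2$ to $w$, and everything attached at a leaf $\ell$ to $\ell$. Call the edges of $U^1$ and $U^2$ {\sl tree edges}. A path between vertices with projections $w$ and $\ell$ contains at least $d_U(w,\ell)$ tree edges. A path from $U^s$ to a junction of type $(o_1,o_2)$ contains at least $o_s$ other edges. Hence, for such a junction $z$ at the leaf $\ell$,
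\begin{equation}\label{eq:dist}
d(w^s,z)=d_U(w,\ell)+o_s.
\end{equation}

Suppose first that $u\notin U^1\cup U^2$. Then $u$, or the end of its link in her unit, projects to a leaf $\ell_0$. To colour a junction at $\ell$ she needs $d_U(\ell_0,\ell)\leq7$, so $\ell$ and $\ell_0$ have the same ancestor at depth $2$. Her share is at most $q_2$, including any tail that contains $u$.

By symmetry we may now assume that $u=w^1$, where $w$ has depth $k$. Let $z$ be a junction of type $(o_1,o_2)$ at $\ell$, and let $j\leq k$ be the depth of the deepest common ancestor of $w$ and $\ell$. By (\ref{eq:dist}),
\[
d(u,z)=5+k-2j+o_1,\qquad d(r^s,z)=5+o_s.
\]

\begin{itemize}
\item[i)] Suppose the opponent starts at $r^1$. She gains nothing if $k=0$. Otherwise she can colour $z$ only if $j\geq k/2$.

\item[ii)] Suppose the opponent starts at $r^2$. Then she can colour $z$ only if she is strictly closer, that is, if $k-2j<o_2-o_1$. To see this, suppose that $d(u,z)=d(r^2,z)=t$. Let $z_s$ be the neighbour of $z$ on its path to $\ell^s$, so that $d(u,z_1)=d(r^2,z_2)=t-1$. Every path from $U^2$ to $z_1$, or from $U^1$ to $z_2$, has at least two edges that are not tree edges. Thus $d(r^2,z_1)\geq7\geq t$ and $d(u,z_2)\geq d_U(w,\ell)+2\geq t$. By Lemma~\ref{lem:closer}, $z_1$ and $z_2$ receive different colours in wave $t-1$, and $z$ turns grey in wave $t$.
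\end{itemize}

These conditions give the following upper bounds on her share.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|c|c}
k&\text{against }r^1&\text{against }r^2&\text{average}\\\hline
0&0&\tau&\frac1{\Delta+1}\\
1&q_1&(1-\tau)q_1&\frac1{\Delta+1}\\
2&q_1&\tau q_1+(1-\tau)q_2&\frac{\Delta+4}{2\Delta(\Delta+1)}\\
\geq3&q_2&q_2&\frac1{\Delta(\Delta-1)}
\end{array}
\]
Since $\Delta\geq4$, every entry of the last column is at most $1/(\Delta+1)$. A unit has at most $n/b$ tail vertices, so her expected gain is at most $n/(b(\Delta+1))+O(1)$. \qed

\end{document}
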